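# A Short Proof That Router-Norm Pruning Preserves Accuracy in Fine-tuned Sparse Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse mixture-of-experts (MoE) layer is cheap to train but costly to store, so one would like to discard experts after fine-tuning. For a binary classification model, Chowdhury et al. (2024) showed that discarding the experts whose router norms grew least preserves zero test error. Their proof follows important and unimportant experts separately through several coupled inductions. We give a short proof based on a conservation law of the softmax and on one scalar per expert, the exponential of the routing value of the task-specific pattern. Unimportant experts need no separate analysis. The argument yields both of their theorems in a stronger form: the top-ranked expert of each sign suffices, with any amount of post-pruning fine-tuning, including none. We also make explicit three parameter restrictions used in the original proof, and show that none can be removed.

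## 1. Introduction

An MoE layer replaces one feed-forward network by many experts, each of which processes only the tokens assigned to it by a router (Shazeer et al., 2017; Zhou et al., 2022). A downstream task may need few of these experts, and removing the others saves memory and computation.

Chowdhury et al. (2024), hereafter CWE, rank experts by the change in the $l_2$ norm of their routers during fine-tuning. They prove two guarantees for this rule. If a fraction $\gamma$ of the experts is unimportant at initialization, then that fraction can be pruned (their Theorem 4.3). If the pruned model is fine-tuned again, then a fraction $1-O(1/k)$ of the $k$ experts can be pruned (their Theorem 4.5).

Their proof takes nine lemmas. It tracks pairwise differences of routing values and of expert responses, and it separates the norm changes of the two kinds of experts. A correct prediction, however, needs only one strong expert of each sign. This suggests a more direct question:

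> *Does a large change in the router's norm, by itself, certify that an expert is strong enough to classify its class alone?*

We show that it does. Our contributions are as follows.

**1. A shorter proof.** An important expert attains a large norm change, and every expert with so large a change is strong. These two facts prove the first theorem with no induction over the coupled dynamics. For the run lengths treated in CWE's proof, the second theorem then follows by monotonicity.

**2. A stronger conclusion.** Pruning down to one expert of each sign requires neither the hypothesis on $\gamma$ nor further training. The batch size matters only through the total number of samples. One additional lemma allows post-pruning fine-tuning of unlimited length.

## 2. Related Works

**Theory of Mixture-of-Experts.** Chen et al. (2022) and Chowdhury et al. (2023) analyze feature learning under sample-level and patch-level routing. Liao and Kyrillidis (2025) study training and pruning in a soft-routed student–teacher model.

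**Router-norm criteria.** Chowdhury et al. (2026) apply the norm change to quantization, using a two-phase analysis in a different data model. Janati et al. (2026) test the criterion on language models. We know of no proof of the pruning theorems other than CWE's.

We take several ideas from CWE: working in pattern coordinates, bounding the drift of a pattern by its frequency, using the initial routing gap while the expert warms up, and the final margin comparison. Their Lemma 4.4 already passes from a large norm change to a large task-specific routing value. Our main addition is to deduce a large *expert response* at the time of pruning. None of their lemmas is used as a black box.

**Softmax dynamics.** Shift invariance of the softmax is known to conserve a sum of parameters (Kunin et al., 2020). For versions in MoE, see Chen et al. (2022) and Tran et al. (2026). The router update below has the form of a softmax policy gradient (Mei et al., 2020), and Varre et al. (2026) study related dynamics with trainable values. Exponentiating a logarithmically growing coordinate is a familiar device for exponential-tailed losses (Soudry et al., 2018).

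## 3. Method

### 3.1 The Mixture-of-Experts Architecture

An input $x$ consists of tokens $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$. Expert $s\in[k]$ has a router $w_s\in\mathbb R^d$, neurons $w_1^{(s)},\dots,w_m^{(s)}\in\mathbb R^d$, and a fixed sign $a^{(s)}\in\{\pm1\}$. It selects the set $J_s$ of the $l$ tokens with the largest routing values $\langle w_s,x^{(j)}\rangle$, with ties broken arbitrarily. The gating values and the model output are

$$
G_j^{(s)}=\frac{e^{\langle w_s,x^{(j)}\rangle}}{\sum_{i\in J_s}e^{\langle w_s,x^{(i)}\rangle}},
\qquad
f(x)=\sum_{s=1}^k a^{(s)}\sum_{j\in J_s}G_j^{(s)}\sum_{r=1}^m\langle w_r^{(s)},x^{(j)}\rangle_+ ,
\tag{1}
$$

where $b_+=\max(b,0)$. Let $S_1$ and $S_2$ be the sets of experts with signs $+1$ and $-1$.

### 3.2 Expert Pruning Method in MoE

After $T$ fine-tuning steps, expert $s$ receives the score

$$\Delta_s=\|w_s^{(T)}\|-\|w_s^{(0)}\|.$$

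Pruning with ratio $\rho$ keeps the $(1-\rho)|S_i|$ highest-scoring experts of each $S_i$ and deletes the other terms of (1). We write $\hat f^{(T;\rho)}$ for the result, and $\hat f^{(T;\rho,T')}$ for the same model after $T'$ more steps. An expert of each sign survives whenever

$$\rho\le\rho_{\max}:=1-1/\min(|S_1|,|S_2|).$$

## 4. Theoretical Guarantees of the Expert Pruning Method

### 4.1 Key Theoretical Findings

For a given expert, let $z$ be the exponential of the routing value of its task-specific pattern. Put $\tau=m\eta_r\eta_eT^2$, where $\eta_r$ and $\eta_e$ are the router and expert learning rates.

**(I) Some expert scores high.** In an important expert, $z$ reaches order $\tau$, so the score is at least $\log\tau-O(1)$.

**(II) A high score forces a large $z$.** The sum of a router's coordinates is conserved, and the other coordinates can rise by only $O(1)$ in total. Hence the top-scoring expert has $z=\Omega(\sqrt\tau)$.

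**(III) A large $z$ forces a strong expert.** Each increment of $z$ is at most $O(l\eta_r)$ times the expert's response to the task-specific pattern. This response never decreases, so it is large at time $T$.

### 4.2 The Analysis Setup

**The data model.** Tokens belong to an orthonormal basis $\mathcal P$ of $\mathbb R^d$. It consists of two task-specific patterns $o_1,o_2$ and $d-2$ irrelevant patterns. The letter $q$ always denotes an irrelevant pattern. Each sample $(x,y)\sim\mathcal D$ has exactly one task-specific token, which is $o_1$ in class 1 ($y=+1$) and $o_2$ in class 2 ($y=-1$).

**Training method.** As in CWE's analysis, SGD uses the gradient of $1-yf(x)$ on independent batches of $B$ samples from $\mathcal D$. The derivative of the ReLU at zero is taken to be one.

**Assumptions.** Let $p_i^{(s,0)}$ be the probability, within class $i$, that pre-trained expert $s$ selects $o_i$ with gating value at least $1/l$. We collect the constants in CWE's Section 4.2 and Appendix C into one arbitrary constant $K\ge2$.

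- **(A1)** Each class has probability at least $1/K$. Each $q$ occurs in $x$ with probability at most $K/d$.
- **(A2)** All pre-trained routers and neurons have norm at most $K$.
- **(A3)** Each $S_i$ contains an *important* expert $s$. It has $p_i^{(s,0)}\ge1/K$, at least $m/K$ neurons with $\langle w_r^{(s,0)},o_i\rangle\ge0$, and $|\langle w_s^{(0)},o_i-q\rangle|\ge1/(Kd)$ for every $q$.
- **(A4)** $2\le l\le n$ and $k\le K\sqrt d$.

### 4.3 Main Generalization Results of Expert Pruning

Throughout, $c>0$ is sufficiently small and $C$ is sufficiently large, depending only on $K$. We assume (A1)–(A4) and

$$
\eta_r=\frac{\alpha\,\eta_e}{mdl^2},\qquad 0<\alpha\le c,\qquad 0<\eta_e\le K,
\tag{2}
$$

$$
\frac{C}{\sqrt\alpha}\cdot\frac{l^2\sqrt{d\log l}}{\eta_e}\ \le\ T\ \le\ \frac d{\eta_e}.
\tag{3}
$$

All four results below hold on a single event over the batches, of probability at least

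$$1-Cd^2e^{-cBT/d}.\tag{4}$$

The *response* of expert $s$ to a pattern $p$ is $\sigma_p^{(s,t)}=\sum_r\langle w_r^{(s,t)},p\rangle_+$. Put $M=3Km$, and $M_t=Mt/T$ for $t\ge T$. We call $s\in S_i$ *dominant* at time $t\ge T$ if

$$
\langle w_s^{(t)},o_i-q\rangle\ge\log l\ \text{ for every } q,
\qquad\text{and}\qquad
\sigma_{o_i}^{(s,t)}\ge4kM_t .
\tag{5}
$$

**Lemma 4.1 (Important experts score high).** *The important expert $s$ of each $S_i$ has $\Delta_s\ge\log\tau-O(1)$.*

**Lemma 4.2 (A top score certifies dominance).** *Any expert $s$ with the largest score in $S_i$ satisfies*

*(i) $\langle w_s^{(T)},o_i-q\rangle\ge\frac12\log\tau-O(1)$ for every $q$;*

*(ii) $\sigma_{o_i}^{(s,T)}=\Omega(m\sqrt{d/\alpha})$.*

*In particular, $s$ is dominant at time $T$.*

Lemma 4.2 does not require the top-scoring expert to have been important. A dominant expert outweighs all experts of the opposite sign together, which gives the first theorem.

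**Theorem 4.3 (No post-pruning fine-tuning).** *With probability at least (4), for every $0\le\rho\le\rho_{\max}$ and every $(x,y)$ in the support of $\mathcal D$,*

$$y\hat f^{(T;\rho)}(x)>1.$$

Further training does not undo this.

**Lemma 4.4 (Dominance persists).** *Each expert in Lemma 4.2 is dominant at every time $t\ge T$.*

**Theorem 4.5 (Any amount of post-pruning fine-tuning).** *With probability at least (4), for every $0\le\rho\le\rho_{\max}$, every $T'\ge0$, and every $(x,y)$ in the support of $\mathcal D$,*

$$y\hat f^{(T;\rho,T')}(x)>1.$$

**Recovering the original theorems.** The theorem numbers match CWE's. Their Theorem 4.3 allows $\rho\le\gamma$, where a fraction $\gamma$ of each $S_i$ is unimportant, meaning $p_i^{(s,0)}=O(1/d)$. Each $S_i$ also contains an important expert, so $\gamma\le\rho_{\max}$.

Their Theorem 4.5 allows $\rho\le1-O(1/k)$, with experts of both signs retained. This is our range: for uniformly random signs, $\rho_{\max}\ge1-4/k$ with probability at least $1-2e^{-k/8}$.

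Their guarantees also rest on a high-probability event over the batches (their Lemma E.1). At their batch size $B=\Omega(l^2d^2)$, the failure probability in (4) is exponentially small in $d$.

**The parameter conditions.** CWE state the one-sided conditions $\eta_r=O(\eta_e/(mdl^2))$ and $T=\Omega(l^2\sqrt{d\log l}/\eta_e)$. For fixed $\alpha$, conditions (2) and (3) have exactly these orders. They also record three restrictions that CWE's proof uses.

- **(R1)** For a given $T$, the rate $\eta_r$ cannot be arbitrarily small. The growth estimate in their Appendix D needs it to have the order of its upper bound.
- **(R2)** The rate $\eta_e$ is bounded. They take $l=O(1)$, and the proof of their Lemma E.4 needs $\eta_r=O(1/(md))$. Together with (R1), this gives $\eta_e=O(1)$.
- **(R3)** The time $T$ is bounded above. Their Appendices D and F use $T=O(l^2\sqrt{d\log l}/\eta_e)$. Condition (3) permits runs longer by a factor of order $\sqrt d$.

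## 5. Necessity of the Parameter Restrictions

These restrictions belong to the theorem itself, whichever proof is used.

**Proposition 5.1.** *For all large even $d$, there is an instance of CWE's model with $k=4$, $l=2$ and $\gamma=1/2$ that has the following property. If any one of (R1)–(R3) is dropped, then some choice of the parameters and of $\rho\le\gamma$ gives $y\hat f^{(T;\rho)}(x)\le0$ on at least a quarter of $\mathcal D$, with probability tending to one as $B\to\infty$.*

The example is in Appendix G. It plays no part in the proofs of the theorems.

## 6. Conclusion

In this model, router-norm pruning works because a router can gain much norm only by favoring the task-specific pattern, and it can favor that pattern strongly only if its expert responds strongly to it. This proves both guarantees without sorting the experts into important and unimportant ones. Like the original analysis, the argument relies on the linear training loss and on expert-choice routing, which make the experts evolve separately.

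## Appendix A. Preliminaries

**Notation.** Constants hidden in $O,\Omega,\Theta$ depend only on $K$, and not on $c$ or $C$. We may therefore decrease $c\le1$ and increase $C$ finitely many times. By (2) and (3),

$$
\tau\ge C^2l^2\log l,\qquad \eta_eT=l\sqrt{\tau d/\alpha}\ge l\sqrt\tau .
\tag{6}
$$

In particular $T\ge2$, so $T_0:=\lfloor T/2\rfloor\ge T/3$. We write $\mathbb E_t$ and $\mathbb P_t$ for averages and frequencies in batch $t$.

**The sampling event.** Fix one important expert in each $S_i$. Let $A_i$ be the set of class-$i$ samples on which it selects $o_i$ at time $0$. This set has probability at least $1/K^2$.

**Lemma A.1.** *With probability at least (4), the following hold.*

*(E1) $\sum_{j<t}\mathbb P_j(q\text{ occurs in }x)\le2Kt/d$ for every $q$ and every $t\ge T$.*

*(E2) $\sum_{j\in I}\mathbb P_j(A_i)\ge|I|/(2K^2)$ for $i=1,2$, whenever $I$ is $[0,T_0)$, $[T_0,T)$, or $[T,t)$ with $t\ge2T$.*

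*Proof.* Let $X$ be a sum of independent indicators. The Chernoff bounds give $\Pr(X\ge2\mu)\le e^{-\mu/3}$ if $\mathbb EX\le\mu$, and $\Pr(X\le\mu/2)\le e^{-\mu/8}$ if $\mathbb EX\ge\mu$. Apply them to $B$ times each sum above. The total failure probability is at most

$$O(d)\sum_{t\ge T_0}e^{-\Omega(Bt/d)}=O(d^2)\,e^{-\Omega(BT/d)}.\qquad\blacksquare$$

The proofs of both theorems are deterministic on this event.

**The updates.** The training loss is linear in $f$, so an expert's update depends only on its own weights and the batch. In particular, pruning does not change the trajectory of a retained expert.

We study one expert $s\in S_1$ and put $o=o_1$. For $S_2$, exchange $o_1$ with $o_2$ and replace $y$ by $-y$. For $p\in\mathcal P$, write

$$u_p^t=\langle w_s^{(t)},p\rangle,\qquad v_{r,p}^t=\langle w_r^{(s,t)},p\rangle,\qquad \sigma_p^t=\sum_r(v_{r,p}^t)_+ .$$

On a given sample, let $G_p$ be the total gating value of the selected copies of $p$. Then $\sum_pG_p=1$, and the expert outputs $F=\sum_pG_p\sigma_p^t\ge0$. Differentiating (1) gives

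$$v_{r,p}^{t+1}-v_{r,p}^t=\eta_e\,\mathbf 1\{v_{r,p}^t\ge0\}\,\mathbb E_t[yG_p],\tag{7}$$

$$u_p^{t+1}-u_p^t=\eta_r\,\mathbb E_t[yG_p(\sigma_p^t-F)].\tag{8}$$

Let $m_o$ be the number of neurons with $v_{r,o}^0\ge0$. Since $G_o=0$ when $y=-1$, these neurons stay active on $o$ and the others stay inactive. Thus

$$\sigma_o^{t+1}-\sigma_o^t=\eta_em_o\,\mathbb E_t[G_o]\ge0.\tag{9}$$

**Lemma A.2 (The other patterns move little).** *For $t\le d/\eta_e$:*

*(i) $|v_{r,p}^t|\le3K$ and $\sigma_p^t\le M$ for $p\ne o$, while $\sigma_o^t=O(md)$;*

*(ii) $u_q^t-u_q^0\le O(\alpha/d)$, $\ u_{o_2}^t-u_{o_2}^0\le O(\alpha)$, and $|u_q^t|=O(1)$.*

*Moreover, (iii) $\sigma_p^t\le M_t$ for every $p\ne o$ and every $t\ge T$.*

*Proof.* Negative neuron coordinates are frozen and steps have size at most $\eta_e\le K$, so every neuron coordinate is at least $-K$. Coordinates along $o_2$ never increase, and $v_{r,o}^t\le K+\eta_et$. By (7) and (E1),

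$$v_{r,q}^t\le K+2K\eta_e\max(t,T)/d.$$

Since $\eta_eT\le d$, this proves (i) and (iii).

For $p\ne o$ we have $yG_p(\sigma_p^t-F)\le MG_p$. Indeed, if $y=+1$ use $\sigma_p^t\le M$, and if $y=-1$ use $F\le M$. Also, (E1) gives $\sum_{j<t}\mathbb E_j[G_q]\le2K/\eta_e$. Hence $u_q$ rises by at most $2KM\eta_r/\eta_e=O(\alpha/d)$, and $u_{o_2}$ rises by at most $\eta_rMt=O(\alpha)$. Finally, $|\sigma_q^t-F|=O(md)$ by (i), so $|u_q^t-u_q^0|=O(md\,\eta_r/\eta_e)=O(1)$. $\blacksquare$

**The scalar recursion.** Put $z_t=e^{u_o^t}$ and $\delta_t=u_o^{t+1}-u_o^t$. Suppose $o$ is selected on a sample. Let $Z$ be the sum of $e^{u_q^t}$ over the other $l-1$ selected tokens, and let $\bar\sigma$ be the average of their responses with these weights. Then $G_o=z_t/(z_t+Z)$ and $F=G_o\sigma_o^t+(1-G_o)\bar\sigma$. Equation (8) becomes

$$\delta_t=\eta_r\,\mathbb E_t\big[G_o(1-G_o)(\sigma_o^t-\bar\sigma)\big],\tag{10}$$

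where samples on which $o$ is not selected contribute zero. For $t\le d/\eta_e$, Lemma A.2 gives

$$Z=\Theta(l),\qquad 0\le\bar\sigma\le M.\tag{11}$$

## Appendix B. Proof of Lemma 4.1

Let $s$ be the important expert of $S_1$, and consider times $t\le T$.

**The pattern $o$ stays selected on $A_1$.** If $\sigma_o^t\ge M$, then $\delta_t\ge0$. In every case, (9)–(11) give

$$\delta_t\ge-\eta_rM\,\mathbb E_t[G_o]=-\frac{\eta_rM}{\eta_em_o}\,(\sigma_o^{t+1}-\sigma_o^t).$$

Since $\sigma_o$ is nondecreasing, its increments over the steps with $\sigma_o^t<M$ sum to at most $M+m\eta_e\le2M$. Using $m_o\ge m/K$, we obtain

$$u_o^t\ge u_o^0-\frac{2\eta_rM^2}{\eta_em_o}\ge u_o^0-O(\alpha/d).$$

By Lemma A.2, each $u_q$ rises by at most $O(\alpha/d)$. For small $c$, the two changes together are less than the gap $1/(Kd)$ in (A3). So every $q$ that starts below $o$ stays strictly below it. No $q$ starts tied with $o$, and therefore $o$ remains selected on $A_1$.

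The same bound gives $z_t=\Omega(1)$. By (11), every sample in $A_1$ then satisfies

$$
G_o=\Omega(1/l),\qquad
(z_t+l^2)\,G_o(1-G_o)=Z\,\frac{z_t^2+l^2z_t}{(z_t+Z)^2}=\Omega(l).
\tag{12}
$$

**The scalar $z$ grows.** By (9), (12) and (E2), we have $\sigma_o^{T_0}=\Omega(m\eta_eT/l)$. By (6), this is at least $2M$ for large $C$. For $T_0\le t<T$, every sample therefore contributes a nonnegative amount to (10), and $\sigma_o^t-\bar\sigma\ge\sigma_o^{T_0}/2$.

Set $\Phi_t=z_t+l^2\log z_t$. From $e^\delta-1\ge\delta$ and (12),

$$\Phi_{t+1}-\Phi_t\ge(z_t+l^2)\,\delta_t\ge\Omega(m\eta_r\eta_eT)\,\mathbb P_t(A_1).$$

Sum over $[T_0,T)$, using (E2) and $\Phi_{T_0}\ge-O(l^2)$. This yields

$$z_T+l^2\log z_T\ge\Omega(\tau)-O(l^2).$$

So either $z_T\ge\tau$ or $z_T\ge\Omega(\tau)-O(l^2\log\tau)$. By (6), the ratio $l^2(\log\tau)/\tau$ tends to zero as $C\to\infty$, uniformly in $l\ge2$. In both cases $z_T=\Omega(\tau)$, and

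$$\Delta_s\ge u_o^T-K\ge\log\tau-O(1).\qquad\blacksquare$$

## Appendix C. Proof of Lemma 4.2

(i) The right side of (8) sums to zero over $p$, so $\sum_pu_p^t$ is conserved. With Lemma A.2(ii), this gives

$$
\Delta_s\le\sum_p|u_p^T-u_p^0|=2\sum_p(u_p^T-u_p^0)_+\le2(u_o^T)_++O(1).
\tag{13}
$$

Since $s$ has the largest score in $S_1$, Lemma 4.1 gives $\Delta_s\ge\log\tau-O(1)$. For large $C$, it follows that $u_o^T\ge\frac12\log\tau-O(1)$, that is, $z_T=\Omega(\sqrt\tau)$. As $|u_q^T|=O(1)$, this proves (i).

(ii) For $t<T$ and small $c$, Lemma A.2(i) gives $\delta_t\le\eta_r\sigma_o^t=O(\alpha)\le1$. We have $e^\delta-1\le2\delta_+$ for $\delta\le1$, and $z_tG_o(1-G_o)=G_o^2Z=O(l)$. By (9) and (10), therefore,

$$z_{t+1}-z_t\le2z_t(\delta_t)_+\le O(l\eta_r\sigma_o^T).\tag{14}$$

Sum over $t<T$. Since $z_0=O(1)$ and $C$ is large, $z_T-z_0=\Omega(\sqrt\tau)$. Hence

$$
\sigma_o^T=\Omega\!\left(\frac{\sqrt\tau}{l\eta_rT}\right)
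=\Omega\!\left(\frac1l\sqrt{\frac{m\eta_e}{\eta_r}}\right)
=\Omega\big(m\sqrt{d/\alpha}\big).
$$

For large $C$, the bound in (i) is at least $\log l$ by (6). For small $c$, the bound in (ii) is at least $12K^2m\sqrt d\ge4kM$. Thus (5) holds at time $T$. $\blacksquare$

## Appendix D. Proof of Theorem 4.3

Suppose a retained expert of $S_1$ is dominant at time $t\ge T$, and let $y=+1$. This expert selects $o_1$ with gating value at least $l/(2l-1)>1/2$, so it contributes at least $2kM_t$. The other experts of $S_1$ contribute nonnegative amounts.

The sample contains no $o_2$. By Lemma A.2(iii) applied to $S_2$, each expert of $S_2$ therefore subtracts at most $M_t$. The pruned model outputs at least $kM_t>1$. The case $y=-1$ is symmetric.

For $\rho\le\rho_{\max}$, a top-scoring expert of each sign is retained. By Lemma 4.2, both are dominant at time $T$. $\blacksquare$

**Remark.** This already handles post-pruning fine-tuning up to time $d/\eta_e$, which covers the run lengths in CWE's proof. On that interval, Lemma A.2 keeps $u_q=O(1)$ and $\sigma_p\le M$ for $p\ne o$. In a top-scoring expert, $\sigma_o$ and $u_o$ do not decrease after time $T$, by (9)–(11). The comparison above thus still gives margin $kM$. The next appendix is needed only for unrestricted $T'$.

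## Appendix E. Proof of Lemma 4.4

Let $t>T$, and assume that the expert is dominant at times $T,\dots,t-1$. At each such time $j$, we have $G_o\ge1/2$ on every positive sample, and $\sigma_o^j\ge8M_j$ because $k\ge2$. We verify both parts of (5) at time $t$.

**The response.** We claim that $\sigma_o^t=\Omega(\sigma_o^T\,t/T)$. For $t<2T$, this follows from monotonicity. For $t\ge2T$, (9) and (E2) give $\sigma_o^t=\Omega(m_o\eta_et)$, while $\sigma_o^T\le m_o(K+\eta_eT)=O(m_o\eta_eT)$. Lemma 4.2(ii) now gives $\sigma_o^t/M_t=\Omega(\sqrt{d/\alpha})$, which is at least $4k$ for small $c$.

**The routing gap.** For $T\le j<t$, put

$$\mu_j=M_j\,\mathbb E_j[\mathbf 1_{y=+1}(1-G_o)],\qquad \nu_j=\mathbb E_j[\mathbf 1_{y=-1}F].$$

Equations (10) and (8), with Lemma A.2(iii), give

$$u_o^{j+1}-u_o^j\ge3\eta_r\mu_j,\qquad u_q^{j+1}-u_q^j\le\eta_r(\mu_j+\nu_j).\tag{15}$$

We offset $\nu_j$ with the energy $H_j=\frac12\sum_r\sum_{p\ne o}(v_{r,p}^j+\eta_e)^2$. An active coordinate $v\ge0$ moves by $\theta=\eta_e\mathbb E_j[yG_p]$, which changes its term by $\theta(v+\eta_e+\theta/2)$. The second factor lies in $[v,v+2\eta_e]$. Its sum over the neurons active on $p$ therefore lies in $[\sigma_p^j,2M_j]$.

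Use the upper endpoint on positive samples and the lower endpoint on negative samples. Summing over $p\ne o$ gives

$$H_{j+1}-H_j\le\eta_e(2\mu_j-\nu_j).\tag{16}$$

By (15) and (16), the quantity $u_o^j-u_q^j-(\eta_r/\eta_e)H_j$ is nondecreasing for $T\le j\le t$. We have $H_t\ge0$, and $H_T=O(md)$ by Lemma A.2(i). Lemma 4.2(i) thus gives

$$u_o^t-u_q^t\ge u_o^T-u_q^T-O(1)\ge\tfrac12\log\tau-O(1)\ge\log l$$

for large $C$. No constant depends on $t$, so the induction is complete. $\blacksquare$

## Appendix F. Proof of Theorem 4.5

After $T'$ further steps, each retained expert has its weights of time $T+T'$. By Lemma 4.4, a retained expert of each sign is dominant at that time. The comparison in Appendix D applies with $t=T+T'$. $\blacksquare$

## Appendix G. Proof of Proposition 5.1

**The instance.** Take $n=3$, $l=2$, $m=1$ and $d=2h+2$. Split the irrelevant patterns into sets $Q,Q'$ of size $h$. The two labels are equally likely.

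A positive sample contains $o_1$ and a uniform pair of distinct patterns, both from $Q$ or both from $Q'$ with equal probability. A negative sample contains $o_2$ and independent uniform patterns from $Q$ and $Q'$. Each irrelevant pattern occurs with probability $1/h$ in each class.

The set $S_1$ has two experts, with the following coordinates.

| Expert | Router | Neuron |
|---|---|---|
| 1 | $0$ on $o_1$, $1/d$ on $Q'$, $-1/d$ elsewhere | $0$ on $o_1$, $-d^{-1/2}$ elsewhere |
| 2 | $-1/5$ on $o_1,o_2$, $0$ elsewhere | $d^{-1/2}$ on $Q$, $-d^{-1/2}$ elsewhere |

Expert 1 is important, with $p_1^{(1,0)}=1/2$, and $p_1^{(2,0)}=0$. The set $S_2$ has routers $o_2/d$ (important) and $-o_2/5$ (unimportant), with zero neurons.

Consider the positive samples whose pair lies in $Q'$. They have probability $1/4$. Negative neuron coordinates are frozen, so the model output on these samples is nonpositive unless expert 1 is retained and selects $o_1$.

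**Without (R1).** Fix $\eta_e$ and $T$. Each router coordinate of expert 1 moves by at most $\eta_r\eta_eT^2$. If this is less than $1/(2d)$, then $o_1$ stays below $Q'$ and is not selected on these samples.

**Without (R2).** Take $\eta_e=d$ and $T=1$. All responses of expert 1 start at zero, so its router does not move. Again $o_1$ is not selected.

**Without (R3).** Take $\alpha=c$ and $\eta_e=d^{-2}$. In this part, hidden constants may depend on $c$.

First run expert 2 with population gradients. By symmetry, its router has coordinates $-g_t$ on $Q$ and $g_t$ on $Q'$, and its neuron has a common coordinate $v_t$ on $Q$. While $0\le g_t<1/5$, it selects neither $o_1$ nor $o_2$. With $G=1/(1+e^{2g_t})$, equations (7) and (8) read

$$
v_{t+1}-v_t=\frac{\eta_e}{2h}\Big(\frac12-G\Big)\ge0,\qquad
g_{t+1}-g_t=\frac{\eta_r}{2h}G(1-G)v_t=\Theta(\eta_ev_t/d^2).
$$

Thus $d^{-1/2}\le v_t\le O(1+\eta_et/d)$. Let $T$ be the first time at which $g_t\ge1/10$. The two bounds on $v_t$ give $\Omega(d^{3/2})\le\eta_eT\le O(d^{5/2})$, so the lower bound in (3) holds. The last step has size $o(1)$, so $g_T<1/5$. We obtain $\Delta_2=\Omega(\sqrt d)$.

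Near this finite trajectory, the update is continuous in the weights and the batch frequencies. Hence SGD also gives $\Delta_2=\Omega(\sqrt d)$ with probability tending to one as $B\to\infty$.

In expert 1, all responses except $\sigma_o$ remain zero. So every router coordinate except $u_o$ is nonincreasing, and $Z=O(1)$. Also $0\le\delta_t\le\eta_r\eta_eT\le1$. The calculations in (13) and (14) give

$$z_T\le1+O(\eta_r\eta_eT^2)=O(d^4),\qquad \Delta_1\le2\log z_T=O(\log d).$$

Therefore $\Delta_1<\Delta_2$ for large $d$, and pruning with $\rho=\gamma=1/2$ removes expert 1. $\blacksquare$
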